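\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\id}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[The symmetrized AGM inequality and a birthday problem]{The symmetrized arithmetic-geometric mean inequality and a birthday problem for positive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We consider the best constant in the symmetrized arithmetic-geometric mean (AGM) inequality
$$\Big\|\frac{(n-d)!}{n!}\sum_{j_1,\dots,j_d\text{ distinct}}A_{j_1}\cdots A_{j_d}A_{j_d}\cdots A_{j_1}\Big\|\le C_+(d,n)\Big\|\frac1n\sum_{j=1}^nA_j^2\Big\|^d$$
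for positive operators. Finding it amounts to asking how long a repeated L\"uders measurement with $n$ outcomes can avoid giving the same outcome twice. We show that the answer is of order $n^{3/4}$, in place of the classical $n^{1/2}$. More precisely, uniformly in $2\le d\le n$,
$$C_+(d,n)=\frac{n^d(n-d)!}{n!}\exp\Big(-\Theta\Big(\min\Big\{\frac{d^{4/3}}{n-d},\sqrt d\Big\}\Big)\Big).$$
In particular $C_+(n,n)=e^{n-\Theta(\sqrt n)}$. We close with a consequence for the incremental gradient method (IGM).

\section{Introduction}

Write $(n)_d=n!/(n-d)!$. One of Maclaurin's refinements of the AGM inequality \cite{HLP} states that
$$\frac1{(n)_d}\sum_{j_1,\dots,j_d\text{ distinct}}x_{j_1}\cdots x_{j_d}\le\Big(\frac1n\sum_jx_j\Big)^d\qquad(x_j\ge0).$$
For a probability vector $(x_j)$ this is a familiar fact about birthdays. The probability that $d$ independent samples are distinct is largest for the uniform distribution, and so a repetition is likely after about $\sqrt n$ samples.

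In order to compare sampling with and without replacement in optimization, Recht and R\'e \cite{RR} conjectured two versions of this inequality for positive matrices. The second concerns
$$\mathcal S_d(\mathcal A)=\frac1{(n)_d}\sum_{j_1,\dots,j_d\text{ distinct}}A_{j_1}^*\cdots A_{j_d}^*A_{j_d}\cdots A_{j_1}$$
and the corresponding average $\E_{wr,d}(\mathcal A)$ over all $n^d$ tuples. It asserts that $\|\mathcal S_d(\mathcal A)\|\le\|\E_{wr,d}(\mathcal A)\|$. Albar, Junge and Zhao \cite{AJZ} studied the related inequality
\begin{equation}\label{sagm}
\|\mathcal S_d(\mathcal A)\|\le C(d,n)\,\|\mathcal S_1(\mathcal A)\|^d
\end{equation}
and singled out the normalization $\frac1n\sum A_j^*A_j=\id$, under which $\E_{wr,d}(\mathcal A)=\id$ as well. They gave estimates for $\|\id-\mathcal S_d(\mathcal A)\|$ (see Remark \ref{range}) and used free probability to disprove the order inequality $\mathcal S_3\le\E_{wr,3}$.

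Their normalization restores the link with birthdays. Suppose that
\begin{equation}\label{norm}
K_1,\dots,K_n\ge0,\qquad\sum_jK_j^2\le\id,
\end{equation}
on a Hilbert space $H$, and let $\psi\in H$ be a unit vector. Let $\W_k$ be the set of words $w=j_1\cdots j_k$ in distinct letters from $[n]=\{1,\dots,n\}$, and put
$$\psi_w=K_{j_k}\cdots K_{j_1}\psi,\qquad p_k=\sum_{w\in\W_k}\|\psi_w\|^2 .$$
If $\sum K_j^2=\id$, the $K_j$ describe a L\"uders measurement, and $p_d$ is the probability that $d$ successive uses of it on one system give $d$ different outcomes. Let $p(d,n)$ be the supremum of $p_d$ under \eqref{norm}. By homogeneity, the best constant in \eqref{sagm} for positive operators is
$$C_+(d,n)=\frac{n^d}{(n)_d}\,p(d,n).$$

A measurement disturbs the system, so the system may remember earlier outcomes and avoid them. Self-adjoint $K_j$ can do this for a number of steps proportional to $n$ (Example \ref{sa}). A positive $K_j$ cannot keep a perfect record, because a nonzero vector $K_j\psi$ is never orthogonal to $\psi$. \emph{How long can positive operators postpone the first repetition?} Put
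$$L=L(d,n)=\min\Big\{\frac{d^{4/3}}{n-d},\ \sqrt d\Big\},\qquad L(n,n)=\sqrt n .$$

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that for all $2\le d\le n$,
$$\frac{n^d}{(n)_d}\,e^{-CL}\le C_+(d,n)\le\frac{n^d}{(n)_d}\,e^{-cL}.$$
The lower bound is achieved by real positive semidefinite matrices satisfying $\frac1n\sum A_j^2=\id$.
\end{theorem}

Two consequences can be read off directly.

\begin{cor}
Let $n\to\infty$ and $2\le d\le n$. The supremum, over L\"uders measurements with $n$ outcomes and over initial states, of the probability of $d$ distinct outcomes tends to $1$ if and only if $d/n^{3/4}\to0$. It tends to $0$ if and only if $d/n^{3/4}\to\infty$.
\end{cor}

\begin{cor}\label{epoch}
Over positive matrices with $\frac1n\sum A_j^2=\id$, for which $\E_{wr,n}(\mathcal A)=\id$, the supremum of $\|\mathcal S_n(\mathcal A)\|$ is $e^{n-\Theta(\sqrt n)}$.
\end{cor}

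Thus the symmetrized inequality of \cite{RR} fails at the largest exponential rate allowed by the trivial bound $\mathcal S_n\le\frac{n^n}{n!}\E_{wr,n}$. We make no attempt to find the best values of $c$ and $C$.

The Recht--R\'e conjecture was refuted by Lai and Lim \cite{LL} and by De Sa \cite{DS}. De Sa also gave a counterexample to the variant in which the norm is taken before averaging. The closest quantitative result that we know is due to Liu \cite{Liu} and concerns that variant. For $d=n$ its best constant lies between $e^{-4\sqrt{n-1}}n^n/n!$ and the trivial bound $n^n/n!$, and the subleading term is left open. Liu's examples are direct sums over all relabelings, so that each word may attain its norm on a different vector. In \eqref{sagm} one vector has to serve all words. We do not know of an earlier determination of the growth of $C_+(d,n)$, even to leading exponential order. Repeated L\"uders measurements have been studied for the information that they extract \cite{HHK,BH}, but the birthday question appears to be new.

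Section 2 proves the upper bound, by comparing each word with the words obtained from it by inserting letters. Section 3 proves the lower bound. There we show that a measurement with feedback can be imitated by fixed positive matrices if it sometimes fails to record its outcome, and we design one which tolerates these failures. Section 4 concerns the IGM. The letters $c,C$ denote positive absolute constants which may change from line to line.

\section{Upper bounds for positive operators}

We begin with an example which shows that positivity must be used.

\begin{exam}\label{sa}
Take an orthonormal basis $(e_w)$ indexed by $\W_0\cup\dots\cup\W_d$. Put $x_0=1/n$ and $x_k=1/(n-k+1)$ for $k\ge1$. For $w\in\W_k$, $k<d$ and $j\notin w$, let $K_je_w=\sqrt{x_k}\,e_{wj}$ and $K_je_{wj}=\sqrt{x_k}\,e_w$. Let $K_j$ vanish on the other basis vectors. Then $K_j=K_j^*$, and $\sum K_j^2\le\id$ because $nx_0=1$ and $x_{k-1}+(n-k)x_k\le1$. For $\psi=e_\emptyset$ we get $p_d=\prod_{k<d}(n-k)x_k=(n-d+1)/n$.
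\end{exam}

In the rest of this section we assume \eqref{norm}. Note that $1=p_0\ge p_1\ge\cdots$.

\begin{theorem}\label{upper}
For $2\le d\le n$ we have $p_d\le e^{-cL}$.
\end{theorem}

\subsection{Inserting one letter}
The first lemma covers bounded $L$, and already exhibits the threshold $n^{3/4}$.

\begin{lemma}\label{small}
We have $1-p_d\ge\dfrac{d^{4/3}}{7n}\,p_d^2$.
\end{lemma}

\begin{proof}
Put $\varepsilon=1-p_d$. By \eqref{norm},
$$\sum_{k=1}^{d-1}\sum_{w\in\W_k}\sum_{j\in w}\|K_j\psi_w\|^2\le\sum_{k=1}^{d-1}(p_k-p_{k+1})\le\varepsilon .$$
Let $\sum'$ denote summation over the pairs $(w,j)$ with $w\in\W_k$, $0\le k\le d-2$ and $j\notin w$. For such a pair, let $u_{w,j}$ be the sum of $\psi_{w'}$ over the $k+1$ words $w'$ obtained by inserting $j$ into $w$. The pair $(w',j)$ determines $w$, so
\begin{equation}\label{two}
{\sum}'\|K_j^2\psi_w\|^2\le\varepsilon,\qquad{\sum}'\|K_ju_{w,j}\|^2\le d\varepsilon .
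\end{equation}
Put $M=\sum'\langle\psi_w,K_j\psi_w\rangle$, $\alpha=M/n$ and $z_{w,j}=\alpha\psi_w-u_{w,j}$. Then
$$z_{\emptyset,j}+K_j\psi=\alpha\psi,\qquad z_{wi,j}+K_j\psi_{wi}=K_iz_{w,j}.$$
Let $E_k=\sum_{w\in\W_k}\sum_{j\notin w}\|z_{w,j}\|^2$ and $E_{-1}=n\alpha^2$. Taking squared norms and summing gives
$$E_k+2\sum_{w\in\W_k}\sum_{j\notin w}\re\langle z_{w,j},K_j\psi_w\rangle\le E_{k-1}.$$
Add these inequalities for $0\le k\le d-2$. By \eqref{two} and $\sum'\|\psi_w\|^2\le nd$,
$$2\alpha M\le n\alpha^2+2{\sum}'|\langle K_ju_{w,j},\psi_w\rangle|\le n\alpha^2+2d\sqrt{n\varepsilon}.$$
Hence $M^2\le2dn^{3/2}\varepsilon^{1/2}$. For a measure on $[0,\infty)$, H\"older's inequality gives $(\int x^2)^3\le(\int x)^2\int x^4$. Apply it to the sum of the spectral measures of $K_j$ at $\psi_w$. Since $\sum'\|K_j\psi_w\|^2=p_1+\dots+p_{d-1}\ge dp_d/2$, we obtain
$$(dp_d/2)^3\le M^2\varepsilon\le2d(n\varepsilon)^{3/2}.$$
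The lemma follows because $16^{2/3}<7$.
\end{proof}

\subsection{Inserting all letters at once}
To get an exponential bound, we take the tensor power of a quadratic form similar to $\|z_{w,j}\|^2$. We let the letters occur in continuous time, as in the usual description of quantum counting processes \cite{Dav}. Set
$$\beta=\frac L{100d},\qquad a=4\beta^{3/2},\qquad\sigma=\beta d^{-2/3},\qquad\tau=\frac{a^2}\sigma=16\beta^2d^{2/3},$$
and $\sigma_t=\sigma(2-t/d)$ for $0\le t\le d$. Since $L\le\sqrt d$ and $nL\le d^{4/3}+d^{3/2}$,
\begin{equation}\label{par}
\beta,\tau\le\frac1{100},\qquad4a^2d\le\beta,\qquad\frac{\sigma_t^4d}{a^2}\le\frac\sigma d,\qquad3n\sigma\le1 .
\end{equation}
Let $\h_t=\mathbb C\oplus L^2(0,t)$, regarded as a subspace of $\h=\h_d$. For $(z,f)\in\h$ write $u=\int f$ and define
\begin{align}
q_t(z,f)&=(1-\beta)|z|^2-2a\re(\bar zu)+\sigma_t|u|^2+\|f\|_2^2\label{q1}\\
&=\Big(1-\beta-\frac{a^2}{\sigma_t}\Big)|z|^2+\sigma_t\Big|u-\frac a{\sigma_t}z\Big|^2+\|f\|_2^2.\label{q2}
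\end{align}
This is the square of an equivalent Hilbert norm on $\h$. We write $\|\cdot\|_t$ for the resulting tensor product norm on any of the spaces $H\otimes\h^{\otimes m}$. The $K_j$ act on the factor $H$, so \eqref{norm} holds for these norms too.

\begin{lemma}\label{cut}
For $s<t$, the map $P_s(z,f)=(z,f1_{(0,s)})$ satisfies $q_s(P_s\xi)\le e^{3\sigma(t-s)}q_t(\xi)$ for $\xi\in\h_t$.
\end{lemma}

\begin{proof}
Put $h=t-s$, $x=u-az/\sigma_t$ and $y=\int_s^tf$. By the Cauchy--Schwarz inequality,
$$\sigma_t|x-y|^2\le(1+\sigma_th)\Big(\sigma_t|x|^2+\frac{|y|^2}h\Big)\le(1+2\sigma h)\Big(\sigma_t|x|^2+\int_s^t|f|^2\Big).$$
So $q_t(P_s\xi)\le(1+2\sigma h)q_t(\xi)$ by \eqref{q2}. Moreover
$$q_s(P_s\xi)-q_t(P_s\xi)=\frac{\sigma h}d\Big|\int_0^sf\Big|^2\le\sigma h\,q_t(P_s\xi),$$
and the two estimates together prove the lemma.
\end{proof}

An element of $H\otimes\h^{\otimes n}$ is an $H$-valued function of a set $S\subset[n]$ and of times $(s_j)_{j\in S}$. Define $\Psi_t\in H\otimes\h_t^{\otimes n}$ to have the value $e^{-t/2}\psi_w$ when all the times are less than $t$, where $w$ lists $S$ in increasing order of time. Put
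$$Q(t)=\|\Psi_t\|_t^2 .$$
Splitting the $j$th factor as $\mathbb C\oplus L^2$, write $\Psi_t=(z_j,f_j)$. Here $z_j=z_j(t)$ and the values $f_j(s)$ lie in $H\otimes\h_t^{\otimes(n-1)}$. Let
$$u_j=\int_0^tf_j(s)\,ds,\qquad\rho_j=\int_0^t\|K_jf_j(s)\|_t^2\,ds,\qquad\rho(t)=\sum_j\rho_j .$$
The quantity $\rho$ plays the role of the rate of repetitions. By \eqref{q2} and \eqref{norm}, $\rho\le\sum_j\|K_j\Psi_t\|_t^2\le Q$.

\begin{lemma}\label{der}
We have $Q'(t)\le\sum_j\langle z_j,(2\beta K_j^2-aK_j)z_j\rangle_t-\frac12\rho(t)$.
\end{lemma}

\begin{proof}
All norms and inner products in this proof carry the subscript $t$. For small $h>0$ we have $e^{h/2}\Psi_{t+h}=\Psi_t+\sum_j\Delta_j+\Delta'$. Here $\Delta_j$ is $K_jz_j$ tensored with $1_{(t,t+h)}$ in the $j$th factor, and $\Delta'$ is the part with at least two times in $(t,t+h)$. Thus $\|\Delta_j\|=O(\sqrt h)$ and $\|\Delta'\|=O(h)$.

The form $q_t$ pairs $L^2(t,t+h)$ with $\h_t$ only through the integral, so this pairing has norm $O(\sqrt h)$. Consequently $\langle\Delta_i,\Delta_j\rangle$ for $i\ne j$, and all inner products involving $\Delta'$, are $o(h)$. By \eqref{q1},
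$$\|\Delta_j\|^2=h\|K_jz_j\|^2+O(h^2),\qquad\langle\Psi_t,\Delta_j\rangle=h\langle\sigma_tu_j-az_j,K_jz_j\rangle .$$
Including the derivative of $\sigma_t$, we find
$$Q'=-Q+\sum_j\Big(\|K_jz_j\|^2-2a\langle z_j,K_jz_j\rangle+2\sigma_t\re\langle u_j,K_jz_j\rangle-\frac\sigma d\|u_j\|^2\Big).$$
We have computed a right derivative, but both $Q$ and this expression are continuous, so $Q$ is $C^1$. Next, \eqref{norm} and \eqref{q1} give
$$Q\ge\sum_j\|K_j\Psi_t\|^2\ge\sum_j\Big((1-\beta)\|K_jz_j\|^2-2a\re\langle K_jz_j,K_ju_j\rangle+\rho_j\Big).$$
It remains to bound the two cross terms. Since $\|K_ju_j\|^2\le d\rho_j$,
$$2a|\langle K_jz_j,K_ju_j\rangle|\le4a^2d\,\|K_jz_j\|^2+\frac{\rho_j}4 .$$
Since moreover $K_j\ge0$,
\begin{align*}
2\sigma_t|\langle u_j,K_jz_j\rangle|&\le a\langle z_j,K_jz_j\rangle+\frac{\sigma_t^2}a\langle u_j,K_ju_j\rangle\\
&\le a\langle z_j,K_jz_j\rangle+\frac{\sigma_t^4d}{a^2}\|u_j\|^2+\frac{\rho_j}4 .
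\end{align*}
Substituting these three inequalities and using \eqref{par} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $F(t)=\sum_j\|K_j^2z_j(t)\|_t^2$ and $I(t)=\int_0^te^{-2(t-s)}F(s)\,ds$. By the definition of $\Psi_t$, for $s<t$,
$$(\id\otimes P_s^{\otimes(n-1)})f_j(s)=e^{-(t-s)/2}K_jz_j(s).$$
Apply $K_j$ to both sides. Lemma \ref{cut} and $3n\sigma\le1$ give
$$\|K_jf_j(s)\|_t^2\ge e^{-2(t-s)}\|K_j^2z_j(s)\|_s^2.$$
Hence $I\le\rho\le Q$. Since $I'=F-2I$, Lemma \ref{der} yields
$$\Big(Q-\frac I4\Big)'\le\sum_j\Big\langle z_j,\Big(2\beta K_j^2-aK_j-\frac14K_j^4\Big)z_j\Big\rangle_t\le0.$$
The last step is the scalar AGM inequality: $ax+x^4/4\ge3(a^2/16)^{1/3}x^2=3\beta x^2$ for $x\ge0$. Therefore $\frac34Q(d)\le Q(0)=(1-\beta)^n$.

On the other hand, $q_d(z,f)\ge(1-\beta-\tau)|z|^2+\|f\|_2^2$ by \eqref{q2}, so
$$Q(d)\ge\sum_{k=0}^ne^{-d}\frac{d^k}{k!}(1-\beta-\tau)^{n-k}p_k\ge c\,(1-\beta-\tau)^{n-d+\sqrt d}\,p_d .$$
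Here we kept the terms with $d-\sqrt d\le k\le d$, whose total Poisson weight is bounded below by the central limit theorem. Now $1-\beta-\tau\ge(1-\beta)e^{-2\tau}$. Each of $2\tau(n-d)$ and $2\tau\sqrt d$ is at most $0.0032L$, while $\beta d=0.01L$ and $\beta\sqrt d\le0.01$. It follows that
$$p_d\le C(1-\beta)^{d-\sqrt d}e^{2\tau(n-d+\sqrt d)}\le Ce^{-L/300}.$$
This proves the theorem when $L$ exceeds a suitable absolute constant $L_0$.

For $L\le L_0$ we use Lemma \ref{small}. Since $1-p_d^2\ge1-p_d$, it gives $p_d\le(1+x)^{-1/2}$ with $x=d^{4/3}/(7n)$. We have $x\ge L/14$ if $d\le n/2$, and $x\ge1/14$ otherwise. In both cases $p_d\le e^{-cL}$.
\end{proof}

\section{Extremal counterexamples for the symmetrized AGM inequality}

\begin{theorem}\label{lower}
For $2\le d\le n$ there are real positive semidefinite matrices with $\sum K_j^2=\id$, and a unit vector, such that $p_d\ge e^{-CL}$.
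\end{theorem}

The proof uses three lemmas. The first is a general construction, and the other two apply it to the two terms in the definition of $L$.

\subsection{From feedback to positive matrices}

\begin{defi}
Fix disjoint sets $N_0,N_1,N_2\subset[n]$, write $N_k=N_{k\bmod3}$, and fix $0<\nu_0\le\dots\le\nu_{d-1}$. A \emph{scheme} consists of:
\begin{itemize}
\item sets of words $V_0=\{\emptyset\}$ and $V_{k+1}\subset\{vj:v\in V_k,\ j\in N_k\}$ for $k<d$, whose elements are called \emph{records};
\item finite-dimensional real Hilbert spaces $H_v$ indexed by the records, and a unit vector $\xi_1\in H_\emptyset$;
\item operators $B_{vj}:H_v\to H_v$ and $X_{vj}:H_v\to H_{vj}$ for every record $vj$.
\end{itemize}
For each $v\in V_k$, $k<d$, we require
\begin{enumerate}
\item[(a)] $\sum_j(B_{vj}^2+X_{vj}^*X_{vj})\le\id$,
\item[(b)] $\sum_jX_{vj}^*X_{vj}\ge\frac34\id$,
\item[(c)] $\nu_k^{-1}X_{vj}^*X_{vj}\le B_{vj}\le\nu_k\id$.
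\end{enumerate}
\end{defi}

A scheme defines a random process, which starts at $(\emptyset,\xi_1)$. From the state $(v,\xi)$ it may emit a letter $j$ in two ways. In a \emph{recorded step}, of probability $\|X_{vj}\xi\|^2/\|\xi\|^2$, it moves to $(vj,X_{vj}\xi)$. In an \emph{idle step}, of probability $\|B_{vj}\xi\|^2/\|\xi\|^2$, it moves to $(v,B_{vj}\xi)$. With the remaining probability it stops. Let $\pi$ be the probability that it completes $d$ steps and that these emit distinct letters.

\begin{lemma}\label{glue}
For every scheme there are real matrices satisfying \eqref{norm}, and a unit vector, such that $p_d\ge\pi\exp(-150\sum_{k<d}\nu_k^2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: one level.} Let $H_k=\bigoplus_{v\in V_k}H_v$. Fix $k<d$ and write $\nu=\nu_k$. For $j\in N_k$ let $B_j=\bigoplus_vB_{vj}$ on $H_k$ and $X_j=\bigoplus_vX_{vj}:H_k\to H_{k+1}$, where undefined summands are zero. Let $\Pi_j$ be the projection of $H_{k+1}$ onto the summands whose record ends in $j$. Then $X_j=\Pi_jX_j$. By (c), $\|X_j\|\le\nu$ and
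$$T_j=\begin{pmatrix}B_j&X_j^*\\X_j&\nu\Pi_j\end{pmatrix}\ge0\quad\text{on }H_k\oplus H_{k+1}.$$
The $X_j$ have orthogonal ranges, so (a) gives
$$\sum_jT_j^2\le\begin{pmatrix}\id&Z^*\\Z&2\nu^2\id\end{pmatrix},\qquad Z=\sum_jX_j(B_j+\nu\id).$$
By (a) and (b), $\|\sum_jX_jB_jx\|^2\le\nu^2\sum_j\|B_jx\|^2\le\nu^2\|x\|^2/4$. Also $\frac{\sqrt3}2\|x\|\le\|\sum_jX_jx\|\le\|x\|$. Hence
$$\tfrac13\nu\|x\|\le\|Zx\|\le2\nu\|x\|,\qquad\|\Pi_jZ\|\le2\nu^2 .$$
The entry $Z$ is of order $\nu$, and we can only afford a loss of order $\nu^2$. We therefore arrange for the next level to ignore its range.

If $\nu\le1/10$, let $P$ be the projection onto the range of $Z$, and put $\delta=36\nu^2$. Since $P=Z(Z^*Z)^{-1}Z^*\le9\nu^{-2}ZZ^*$, we have $\|\Pi_jP\Pi_j\|\le\delta$. So $\Lambda=\sum_j\Pi_j(\id-P)\Pi_j\ge(1-\delta)\id$, and we put $J=(1-\delta)\Lambda^{-1}(\id-P)$. In this case $2\langle Zx,y\rangle\le4\nu^2\|x\|^2+\|Py\|^2$.

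If $\nu>1/10$, put $P=0$, $\delta=0$ and $J=\id$. In this case $2\langle Zx,y\rangle\le20\nu^2(\|x\|^2+\|y\|^2)$.

In both cases $\|J\|\le1$ and
\begin{equation}\label{J}
JP=0,\qquad\Pi_jJ\Pi_j=(1-\delta)\Pi_j,\qquad\sum_jT_j^2\le(1+20\nu^2)\id\oplus(P+22\nu^2\id).
\end{equation}
From now on we call these objects $T_j^{(k)},P_k,J_k,\delta_k$.

\emph{Step 2: joining the levels.} Let $G_k=H_k\oplus H_k$ and $G=G_0\oplus\dots\oplus G_d$. Define isometries $\iota_k:H_k\to G_k$ and $\kappa_{k+1}:H_{k+1}\to G_{k+1}$ by
$$\iota_kx=(x,0),\qquad\kappa_{k+1}y=\big(J_ky,(\id-J_k^*J_k)^{1/2}y\big).$$
Let $U_k=\iota_k\oplus\kappa_{k+1}:H_k\oplus H_{k+1}\to G$ and $s_k=(1+42\nu_k^2)^{-1/2}$, and put
$$K_j=\sum_{k<d,\ j\in N_k}s_kU_kT_j^{(k)}U_k^*\ge0 .$$
The summands act on the mutually orthogonal spaces $G_k\oplus G_{k+1}$. By \eqref{J}, $\sum K_j^2$ is dominated by the block diagonal operator whose block on $G_k$ is
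$$s_k^2(1+20\nu_k^2)\,\iota_k\iota_k^*+s_{k-1}^2\,\kappa_kP_{k-1}\kappa_k^*+22s_{k-1}^2\nu_{k-1}^2\id .$$
(The first term is absent for $k=d$, and the other two for $k=0$.) The two projections here are orthogonal because $J_{k-1}P_{k-1}=0$. Since $s_{k-1}\nu_{k-1}\le s_k\nu_k$, the block is at most $\id$. This proves \eqref{norm}.

\emph{Step 3: following a word.} Take $\psi=\iota_0\xi_1$. Let $w=j_1\cdots j_d\in\W_d$ be a word which the process can emit. Let $(v_t,\xi_t)$ be the state before step $t$, and let $k_t$ be the length of $v_t$. We have $k_1=0$, $k_{t+1}-k_t\in\{0,1\}$ and $j_t\in N_{k_t}$. Thus $w$ determines the type of every step but the last, and the probability of $w$ is
$$\pi_w=\|B_{v_dj_d}\xi_d\|^2+\|X_{v_dj_d}\xi_d\|^2 .$$
Define $\eta_t\in H_{k_t}$ by $\eta_1=\xi_1$, by $\eta_{t+1}=B_{j_t}\eta_t$ if $k_{t+1}=k_t$, and by $\eta_{t+1}=J_{k_t}X_{j_t}\eta_t$ otherwise. We claim that
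$$K_{j_t}\cdots K_{j_1}\psi=s_{k_1}\cdots s_{k_t}\,U_{k_t}(B_{j_t}\eta_t,X_{j_t}\eta_t).$$
This is clear for $t=1$. Assume it for $t$ and put $k=k_t$. Because the classes have period three, only the summand of $K_{j_{t+1}}$ with index $k_{t+1}$ acts on $G_k\oplus G_{k+1}$. If $k_{t+1}=k$, then $T^{(k)}_{j_{t+1}}$ annihilates $(0,X_{j_t}\eta_t)$, since $j_{t+1}\ne j_t$. If $k_{t+1}=k+1$, we use $U_{k+1}^*U_k(x,y)=(J_ky,0)$. In both cases the claim follows for $t+1$.

By the second identity in \eqref{J} and induction, the component of $\eta_t$ in $H_{v_t}$ is $\prod_{k<k_t}(1-\delta_k)\,\xi_t$. Since $k_t\le t-1$ and $s_k$ is nonincreasing,
$$\|\psi_w\|^2\ge\pi_w\prod_{k<d}s_k^2(1-\delta_k)^2 .$$
Finally $s_k^2\ge e^{-42\nu_k^2}$, and $(1-\delta_k)^2\ge e^{-3\delta_k}\ge e^{-108\nu_k^2}$ because $\delta_k\le0.36$. Summing over $w$ completes the proof.
\end{proof}

In the simplest case, $\id-P$ turns the children of a record into the vertices of a regular simplex. Such simplices also underlie the examples of De Sa \cite{DS} and of J.~Zhao \cite{JZ}.

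\subsection{Products of full length}
In the first scheme we discard every run that contains an idle step.

\begin{lemma}\label{full}
There are real matrices satisfying \eqref{norm}, and a unit vector, with $p_d\ge e^{-C\sqrt d}$.
\end{lemma}

\begin{proof}
Let $N_i=\{j\in[d]:j\equiv i+1\bmod3\}$, and let $V_k$ consist of the words in $N_0\times\dots\times N_{k-1}$ with distinct letters. Each $v\in V_k$ has $R_k=\lceil(d-k)/3\rceil$ children. Take $H_v=\mathbb R$ and
$$\nu_k=2R_k^{-1/4},\qquad B_{vj}=\tfrac12R_k^{-3/4},\qquad X_{vj}^2=R_k^{-1}\big(1-\tfrac14R_k^{-1/2}\big).$$
Conditions (a)--(c) hold. Recorded steps emit distinct letters, so $\pi\ge\prod_{k<d}(1-\frac14R_k^{-1/2})$. Since $\sum_{k<d}R_k^{-1/2}\le C\sqrt d$, Lemma \ref{glue} gives the result.
\end{proof}

\subsection{Tolerating idle steps}
In the second scheme the letters are divided into groups. In each group one letter is suppressed, and initially that letter is in a uniform superposition. An idle step which emits $j$ makes $j$ the suppressed letter. Each group can therefore absorb one idle step.

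\begin{lemma}\label{groups}
If $n-d\ge d^{5/6}$, there are real matrices satisfying \eqref{norm}, and a unit vector, with $p_d\ge\exp(-Cd^{4/3}/(n-d))$.
\end{lemma}

\begin{proof}
The scalars $K_j=n^{-1/2}$ give $p_d\ge(1-d/n)^d\ge e^{-d^2/(n-d)}$. We may therefore assume that $d$ exceeds a large absolute constant.

\emph{Step 1: one group.} Let $F$ be a set with $r+1\ge2$ elements, let $\one$ denote the all-ones vector, and let $0\le y\le1/2$. For $j\in F$ define $x_j:\mathbb R^F\to\mathbb R^{F\setminus\{j\}}$ and a positive operator $b_j$ on $\mathbb R^F$ by
$$(x_j\zeta)_i=(1-y)\zeta_i+y\zeta_j,\qquad\langle\zeta,b_j\zeta\rangle=\sum_{i\ne j}(\zeta_i-\zeta_j)^2+r\zeta_j^2 .$$
Since $(x_j\zeta)_i=(1-y)(\zeta_i-\zeta_j)+\zeta_j$, we have $x_j^*x_j\le2b_j$. Also
\begin{equation}\label{act}
x_j\one=\one,\qquad b_j\one=re_j,\qquad x_je_i=(1-y)e_i\quad(i\ne j).
\end{equation}
The operators $\sum x_j^*x_j$ and $\sum b_j^2$ commute with the permutations of $F$, so they are scalar on $\mathbb R\one$ and on $\one^\perp$. On $\mathbb R\one$ their values are $r$ and $r^2$. For $\zeta\perp\one$ we have $(b_j\zeta)_j=(2r+1)\zeta_j$, and $(b_j\zeta)_i=\zeta_i-\zeta_j$ for $i\ne j$. Expanding the squares shows that their values on $\one^\perp$ are, respectively,
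\begin{equation}\label{eig}
\begin{gathered}
r-2y(1-y)(r+1)\in[\,r(1-4y),\,r(1-y)\,],\\
2(r+1)+(2r+1)^2\le13r^2 .
\end{gathered}
\end{equation}
In particular $\|b_j\|\le4r$.

\emph{Step 2: the scheme.} Put
$$\theta=\Big\lfloor\frac{n-d}9\Big\rfloor,\qquad g=\Big\lceil\frac d{3\theta}\Big\rceil+1,\qquad\nu_k^2=\nu^2=\frac{d^{1/3}}\theta .$$
Then $\theta\ge4$, $g\le Cd^{1/6}$ and $3\theta(g+1)\le n$. Let each class $N_i$ be the union of $\theta$ disjoint groups of $g+1$ letters.

For a record $v$ and a group $\alpha$, let $F_\alpha$ be the set of letters of $\alpha$ which do not occur in $v$, and let $r_\alpha=|F_\alpha|-1$. If $v\in V_k$, call $\alpha$ \emph{active} when $\alpha\subset N_k$ and $r_\alpha\ge1$. The children of $v$ are the words $vj$ with $j\in F_\alpha$ and $\alpha$ active. Thus $0\le r_\alpha\le g$ for all records. Put $H_v=\bigotimes_\alpha\mathbb R^{F_\alpha}$, and take $\xi_1$ proportional to $\bigotimes_\alpha\one$.

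Given $\alpha$, let $R$ be the sum of $r_{\alpha'}$ over the groups $\alpha'$ in its class. For every record, $R\ge\theta g-\lceil d/3\rceil\ge\theta$. Define
$$\omega_\alpha=\frac{r_\alpha}R,\qquad\epsilon_\alpha=\frac{4\omega_\alpha}{\nu^2}\le4gd^{-1/3}\le\frac1{200},\qquad D=\sum_{\alpha\text{ active}}r_\alpha(1+\epsilon_\alpha).$$
For $\alpha$ active we have $R\le D\le1.005R$. For $j\in F_\alpha$, use Step 1 with $F=F_\alpha$ and $y=12\epsilon_\alpha$, and let
$$X_{vj}=\frac{x_j}{\sqrt D},\qquad B_{vj}=\frac{2b_j}{\nu\sqrt{RD}}=\sqrt{\frac{\epsilon_\alpha}{r_\alpha D}}\;b_j,$$
acting as the identity on the other tensor factors.

By Step 1, the letters of $\alpha$ contribute at most $r_\alpha(1+\epsilon_\alpha)/D$ to the sum in (a), and at least $r_\alpha(1-48\epsilon_\alpha)/D$ to the sum in (b). This proves (a), and also (b) because $0.76/1.005>3/4$. For (c), note that $X_{vj}^*X_{vj}\le2b_j/D\le\nu B_{vj}$ and $\|B_{vj}\|\le8\omega_\alpha/\nu=2\epsilon_\alpha\nu$.

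\emph{Step 3: good runs.} Call a group \emph{marked by $i$} once its letter $i$ has been emitted in an idle step. We call the following steps in an active group $\alpha$ \emph{good}:
\begin{enumerate}
\item a recorded step, when $\alpha$ is unmarked;
\item an idle step, when $\alpha$ is unmarked;
\item a recorded step emitting a letter other than $i$, when $\alpha$ is marked by $i$.
\end{enumerate}
A run of good steps never repeats a letter. By \eqref{act}, along such a run the state is an elementary tensor, with factor $\one$ for an unmarked group and $e_i$ for a group marked by $i$. Summed over the letters of $\alpha$, the three types of step have probabilities
$$\frac{r_\alpha}D,\qquad\frac{\epsilon_\alpha r_\alpha}D,\qquad(1-12\epsilon_\alpha)^2\,\frac{r_\alpha}D .$$

Consider the Markov chain, on the numbers $r_\alpha$ and the set of marked groups, which makes the same three moves with probabilities $r_\alpha/D'$, $\epsilon_\alpha r_\alpha/D'$ and $r_\alpha/D'$. Here
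$$D'=D-\sum_{\alpha\text{ active and marked}}\epsilon_\alpha r_\alpha\ge R,$$
so these probabilities sum to one. Let $\E$ denote expectation for this chain. The true probability of a move is its probability in the chain multiplied by $D'/D$, and in case (3) also by $(1-12\epsilon_\alpha)^2\ge e^{-36\epsilon_\alpha}$. Given the present state, minus the logarithm of this ratio has expectation at most $37\sum_{\alpha\text{ marked}}\epsilon_\alpha\omega_\alpha$. Since $\pi$ is at least the expected product of the first $d$ ratios, Jensen's inequality gives
\begin{equation}\label{jensen}
-\log\pi\le\frac{148}{\nu^2}\sum_{t<d}\sum_\alpha\E\big[1_{\{\alpha\text{ is marked after }t\text{ steps}\}}\,\omega_\alpha(t)^2\big].
\end{equation}

\emph{Step 4: moments.} Given that the chain makes a recorded move in the class of $\alpha$, the number $R$ drops by one, and $r_\alpha$ drops by one with probability exactly $r_\alpha/R$. Other moves change neither number. Hence $(r_\alpha)_m/(R)_m$ is a martingale for $1\le m\le4$, as in ordinary sampling without replacement. It lies between $(r_\alpha)_m/R^m$ and $\omega_\alpha^m$. Write $r^m=\sum_iS(m,i)(r)_i$, with the Stirling numbers $S(m,i)$. Since $R\ge\theta$, we get for $s\le t$
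$$\E\big[\omega_\alpha(t)^m\mid\text{the first $s$ steps}\big]\le\sum_{i=1}^mS(m,i)\,\theta^{i-m}\omega_\alpha(s)^i .$$
As $\omega_\alpha(0)=1/\theta$, this gives $\E\,\omega_\alpha(s)^3\le5\theta^{-3}$ and $\E\,\omega_\alpha(s)^4\le15\theta^{-4}$.

Step $s+1$ marks $\alpha$ with conditional probability at most $4\nu^{-2}\omega_\alpha(s)^2$, and in that event $\omega_\alpha(s+1)=\omega_\alpha(s)$. By the case $m=2$, each expectation in \eqref{jensen} is at most
$$\frac4{\nu^2}\sum_{s<t}\E\big[\omega_\alpha(s)^4+\theta^{-1}\omega_\alpha(s)^3\big]\le\frac{80d}{\nu^2\theta^4}.$$
There are $3\theta$ groups. Lemma \ref{glue} therefore produces matrices with
$$-\log p_d\le150\,d\nu^2+C\frac{d^2}{\nu^4\theta^3}.$$
By the choice of $\nu$, both terms are constant multiples of $d^{4/3}/\theta$. Since $\theta\ge(n-d)/18$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
If $n-d<d^{5/6}$ then $L=\sqrt d$, and otherwise $L=d^{4/3}/(n-d)$. So Lemmas \ref{full} and \ref{groups} give $p_d\ge e^{-CL}$ under \eqref{norm}. It remains to obtain $\sum K_j^2=\id$.

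If $d<n$, take the family constructed for $(d,n-1)$ and add $K_n=(\id-\sum_{j<n}K_j^2)^{1/2}$. This does not decrease $p_d$, and $L(d,n-1)\le2L(d,n)$.

If $d=n\ge3$, take the family for $(n-1,n-1)$, multiply it by $(1-1/n)^{1/2}$, and then add $K_n$ in the same way. Now $K_n^2\ge\id/n$. Counting only the words which end in $n$, we lose at most a factor $en$, which is absorbed in $e^{-C\sqrt n}$. For $d=n=2$, scalars suffice.
\end{proof}

Theorem \ref{main} follows from Theorems \ref{upper} and \ref{lower} on putting $A_j=\sqrt n\,K_j$.

\begin{rem}\label{range}
For families with $\frac1n\sum A_j^*A_j=\id$, Theorem 1.2 of \cite{AJZ} states that
$$\|\id-\mathcal S_d(\mathcal A)\|\le\frac{1+\sup_k\|A_k^*A_k\|}n\,\frac{d(d-1)}2\qquad(1\le d\le n).$$
Since $\|A_k^*A_k\|\le n$, this would give $\|\mathcal S_n(\mathcal A)\|=O(n^2)$. By Corollary \ref{epoch}, the statement cannot hold in this whole range. The last inequality of its proof replaces $n^{j-1}/(n)_j$ by $1/n$. The omitted factor $n^j/(n)_j$ is bounded when $d=O(\sqrt n)$, so in that range the omission affects only the constant.
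\end{rem}

\section{A consequence for the incremental gradient method}

Consider a consistent least squares problem with terms $\frac12\|M_j(x-x_*)\|^2$, $j\in[n]$, where the $M_j$ are matrices. With step size $0<\gamma\le1/\max_j\|M_j\|^2$, the IGM iterates satisfy
$$x_k-x_*=A_{j_k}(x_{k-1}-x_*),\qquad A_j=\id-\gamma M_j^*M_j\ge0 .$$
Assume the isotropy condition $\frac1n\sum A_j^2=\varphi\id$, which is used for rank-one terms in \cite[Section 4]{AJZ}. Sampling with replacement then gives exactly $\E_{wr}\|x_d-x_*\|^2=\varphi^d\|x_0-x_*\|^2$. We write $\E_{wo}$ for sampling without replacement.

\begin{theorem}
Under these assumptions, for $2\le d\le n$,
$$\E_{wo}\|x_d-x_*\|^2\le\frac{n^d}{(n)_d}\,e^{-cL}\;\E_{wr}\|x_d-x_*\|^2 .$$
For each $d$ and $n$ there is such a problem, with $\varphi>0$ and $x_0\ne x_*$, for which the reverse inequality holds with $C$ in place of $c$. In particular, the worst ratio over one epoch is $e^{n-\Theta(\sqrt n)}$.
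\end{theorem}

\begin{proof}
The left side equals $\langle x_0-x_*,\mathcal S_d(\mathcal A)(x_0-x_*)\rangle$, so the inequality follows from Theorem \ref{main}. For the converse, take $K_j$ and $\psi$ from Theorem \ref{lower}, and put $M_j=(\id-K_j)^{1/2}$, $\gamma=1$ and $x_0=x_*+\psi$.
\end{proof}

\begin{rem}
These extremal problems have very large dimension, blocks $M_j$ of high rank, and $\varphi=1/n$. We do not claim that the estimate is sharp for rank-one terms or for small step sizes.
\end{rem}

\end{document}
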